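# Relative-Error Sparse PCA with $k^{O(\sqrt{\log k})}$ Loadings under Polynomially Bounded Row Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Principal Component Analysis (SPCA) asks for the $k$-sparse unit vector of largest variance. We study how many nonzero loadings a polynomial-time algorithm needs to capture a $1-\varepsilon$ fraction of that variance. For constant $\varepsilon$, the best dimension-free bound we know of is $k^{O(\log k)}$. We give a deterministic thresholding algorithm that attains relative error $\varepsilon$ on every covariance matrix and, for constant $\varepsilon$, uses $k^{O(\sqrt{\log 2\rho})}$ loadings. Here $\rho$ is the largest absolute row sum divided by the optimal variance. The sparsity is therefore polynomial when $\rho$ is bounded, and $k^{O(\sqrt{\log k})}$ when $\rho\le\mathrm{poly}(k)$. The latter case includes every matrix with $\mathrm{poly}(k)$ nonzeros per row. No eigengap or sparse leading eigenvector is needed. A second algorithm applies to arbitrary covariance matrices and, for constant $\varepsilon$, has polynomial sparsity and additive error $\varepsilon$ times the spectral norm of the entrywise absolute value of the matrix.

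## 1 Introduction

A principal component usually involves every feature, which makes it hard to interpret. SPCA limits the number of features. Given a nonzero positive semidefinite (PSD) matrix $A\in\mathbb R^{n\times n}$ and an integer $2\le k\le n$, the goal is to approach

$$
\mathcal Z^*=\max\{x^\top Ax:\ \|x\|_2=1,\ \|x\|_0\le k\}. \tag{1}
$$

Approximating (1) within some constant factor is NP-hard [5]. Chowdhury, Drineas, Woodruff and Zhou [6] showed that thresholding gives provable guarantees if the output may have more than $k$ nonzeros. Their first algorithm has sparsity $k/\varepsilon^3$ and additive error $3\varepsilon\,\mathrm{Tr}(A)$, which for a correlation matrix is $3\varepsilon n$. Their second algorithm rounds a semidefinite relaxation, and its guarantee depends on two parameters of the relaxed solution.

This raises a basic question: *how much extra sparsity buys relative error?* The difficulty is that an optimal $x^*$ need not be close to an eigenvector of $A$. Coordinates outside its support can cancel its signal, and dense vectors can have much larger variance.

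**Notation.** For $N\subseteq[n]$, let $\Pi_N$ be the coordinate projection onto $N$, and put $A_N=\Pi_NA\Pi_N$ and $x_N=\Pi_Nx$. The set $\mathrm{top}_h(y)$ contains the indices of the $h$ largest entries of $y$ in magnitude, or all indices if $h\ge n$. The Euclidean norm of the remaining entries is $\mathrm{tail}_h(y)$.

We write $\|A\|_{p\to p}$ for the operator norm on $\ell_p$, $\|A\|_2$ for the spectral norm, and $|A|$ for the entrywise absolute value. Set

$$
\rho_p=\|A\|_{p\to p}/\mathcal Z^*,\qquad a=\max_iA_{ii}.
$$

Then $|A_{ij}|\le a\le\mathcal Z^*\le ka$ and $\mathcal Z^*\le\|A\|_2\le\|A\|_{p\to p}$. In particular, $\rho_1\le D$ if each row of $A$ has at most $D$ nonzeros.

The Chebyshev polynomial $T_r$ satisfies $|T_r|\le1$ on $[-1,1]$ and $T_r(\cosh\theta)=\cosh r\theta$. Running times count arithmetic operations and treat symmetric eigenproblems as solvable in polynomial time.

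### 1.1 Our Contributions

Our first algorithm, `spca-cheb` (Section 2), thresholds the columns of a Chebyshev polynomial of $A$. On every PSD input it returns a unit vector $z$ with $z^\top Az\ge(1-\varepsilon)\mathcal Z^*$. For constant $\varepsilon$ it satisfies all of the following bounds, without being told which assumption holds.

| Assumption on $A$ | Sparsity of $z$ |
|---|---|
| $\rho_p=O(1)$ for a fixed $p\in[1,2)$ | $k^{O(1)}$ |
| At most $D$ nonzeros per row | $k^{O(\sqrt{\log 2D})}$ |
| $\rho_p\le k^{O(1)}$ for a fixed $p\in[1,2)$ | $k^{O(\sqrt{\log k})}$ |
| Spectral norm and all row $\ell_q$ norms at most $k^{O(1)}\mathcal Z^*$, for a fixed $q\in(1,2)$ | $k^{O(\log k/\log\log k)}$ |
| None | $k^{O(\log k)}$ |

The last line matches the bound of Iakovidis and Pensia [12], who search neighborhoods in the graph of large entries of $A$. We show that such neighborhoods can need size $k^{\Omega(\log k)}$ even when $\rho_1\le10/9$. Our improvement therefore does not come from analyzing the same candidate sets more carefully.

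We also improve the tradeoff at polynomial sparsity. With $k^{O(t)}$ nonzeros, the algorithm of [12] captures a $k^{-1/(2t)}$ fraction of $\mathcal Z^*$. When $\rho_1\le k^{O(1)}$ and $t\le\sqrt{\ln4k}$, we capture a $\frac12(4k)^{-1/t^2}$ fraction.

Our second algorithm, `spca-slice` (Section 3), replaces row sums by $\omega=\|\,|A|\,\|_2$. For every PSD matrix and constant $\varepsilon$, it gives additive error $\varepsilon\omega$ with $k^{O(1)}$ nonzeros. Always $\omega\le\|A\|_F\le\mathrm{Tr}(A)$, and the gap can be large. A correlation matrix with $D$ nonzeros per row has $\omega\le D$ and trace $n$.

### 1.2 Prior work

**Exact sparsity.** The semidefinite relaxation of (1) is due to d'Aspremont et al. [7]. Chan, Papailiopoulos and Rubinstein [5] gave an $n^{-1/3}$ approximation and proved Small-Set Expansion hardness for every constant factor. Del Pia and Zhou [8] round the relaxation within a factor $k$, and within an average factor $O(\log n)$ under an assumption on its solution.

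**Truncated power methods.** These were analyzed by Yuan and Zhang [17], Kumar et al. [13], and Hajłasz et al. [10]. The guarantees require a sparse or compressible leading eigenvector or eigenspace, either of the input or of a nearby population matrix. We make no such assumption.

**Thresholding covariance entries.** This is a standard tool for estimating covariance matrices with sparse or summable rows [4], and for SPCA in the spiked model [9]. The closest work to ours is that of Iakovidis and Pensia [12]. They prove that a good sparse vector can be localized to a small ball in the graph of large entries, and that a vertex of large degree already yields a good vector. Our search is a version of theirs. The new step is to run it on a polynomial of $A$ and then transfer the outcome back to $A$ on a controlled enlargement of each ball.

**Other ingredients.** Chebyshev acceleration and the locality of Krylov spaces are classical [10, 14]. Powering and truncation are used in graph partitioning [1, 15]. Section 3 uses the shifting technique [2, 11].

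## 2 SPCA via Chebyshev Thresholding

The main subroutine takes a level $\mu>0$ and positive integers $r,R$. It tries to find a sparse vector of variance above $\mu$. Its parameters are

$$
B=A/\mu,\qquad \nu=\max\{1,\|B\|_2\},\qquad \theta=\frac{\ln4k}{rR},\qquad \eta=\min\{1,\theta^2/8\},
$$

$$
d=\lceil4k^2/\eta^2\rceil,\qquad \tau=\frac{\eta}{\sqrt k\,(6\nu)^r}.
$$

Let $h$ be the least positive integer such that

$$
\mathrm{tail}_h(B^me_j)\le\tau\qquad\text{for all }j\in[n]\text{ and }1\le m<r. \tag{2}
$$

Such an $h\le n$ always exists and can be computed directly.

> **Algorithm 1:** `search`$(A,\mu,r,R)$
>
> 1. Compute $P=T_r(B)$.
> 2. For each $j$, set $\Gamma(j)=\{j\}\cup\mathrm{top}_d(Pe_j)$ and $H(j)=\{j\}\cup\bigcup_{m=1}^{r-1}\mathrm{top}_h(B^me_j)$.
> 3. For each $i$, let $U_i$ be the set reachable from $i$ in at most $R$ steps, where a step goes from $j$ to an element of $\Gamma(j)$. Set $N_i=\bigcup_{j\in U_i}H(j)$.
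> 4. If $\|A_{N_i}\|_2>\mu$ for some $i$, return a top unit eigenvector of $A_{N_i}$. Otherwise report failure.

A returned vector has variance above $\mu$ and sparsity at most

$$
s(\mu,r,R)=(d+1)^R\big(1+(r-1)h\big).
$$

The full algorithm lowers the level until the search succeeds.

> **Algorithm 2:** `spca-cheb`$(A,k,\varepsilon)$
>
> 1. Set $g=\lceil\ln(4k)/\sqrt\varepsilon\rceil$ and $\mu=ka$.
> 2. Among the pairs $(r,R)=(r,\lceil g/r\rceil)$ with $1\le r\le g$, choose one minimizing $s(\mu,r,R)$.
> 3. Run `search`$(A,\mu,r,R)$. If it succeeds, return its vector $z$.
> 4. Otherwise replace $\mu$ by $(1-\varepsilon/2)\mu$ and go to step 2.

**Theorem 2.1.** *Let $A$ be PSD and $0<\varepsilon\le1/2$. Algorithm 2 runs in time $\mathrm{poly}(n,1/\varepsilon)$ and returns a unit vector $z$ with*

$$
z^\top Az\ge(1-\varepsilon)\mathcal Z^*.
$$

*Its sparsity satisfies the following bounds.*

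*(a) For every input, $\|z\|_0\le(k/\varepsilon)^{O(\log k/\sqrt\varepsilon)}$.*

*(b) For every $p\in[1,2)$,*

$$
\|z\|_0\le(k/\varepsilon)^{O\left((2-p)^{-1}\,\varepsilon^{-1/4}\sqrt{\log2\rho_p}\right)}.
$$

*(c) Fix $\varepsilon$, $q\in(1,2)$ and $C>0$. If $\|A\|_2$ and the $\ell_q$ norm of every row are at most $k^C\mathcal Z^*$, then $\|z\|_0\le k^{O(\log k/\log\log k)}$ as $k\to\infty$.*

The idea is the identity $T_{rR}=T_R\circ T_r$. A polynomial of degree about $g$ is enough to detect a $k$-sparse vector whose variance exceeds $\mu$ by a factor $1+\Theta(\varepsilon)$. A search in the graph of $A$ pays a factor $\mathrm{poly}(k/\varepsilon)$ in sparsity for each unit of degree.

We threshold between the two factors of the composition. The inner polynomial costs about $(2\rho_1)^{O(r)}$, and we pay this only once. The outer polynomial costs $(k/\varepsilon)^{O(R)}$, because when the search fails, each column of $P$ has few large entries regardless of $r$. Thus the degrees multiply while the logarithms of the costs add.

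The following lemma makes this precise.

**Lemma 2.2.** *For every PSD matrix $A$ and all $r,R\ge1$, Algorithm 1 succeeds whenever $\mu\le\mathcal Z^*/\cosh\theta$.*

Taking $r=R$ gives our tradeoff at polynomial sparsity.

**Theorem 2.3.** *Let $A$ be PSD and let $1\le t\le\sqrt{\ln4k}$ be an integer. A deterministic polynomial-time algorithm returns a unit vector $z$ with*

$$
z^\top Az\ge\tfrac12(4k)^{-1/t^2}\mathcal Z^*,\qquad \|z\|_0\le(2k\rho_1)^{O(t)}.
$$

These three statements are proved in Appendix A.

**Why thresholding $A$ itself is not enough.** Take a 3-regular graph on $m$ vertices with girth $\ell=\Omega(\log m)$. Replace each vertex by $m$ copies and each edge by a complete bipartite graph. This gives a core of $k=m^2$ vertices. Make each core vertex the root of its own complete $m$-ary tree of depth $\ell$. Let $F$ be the adjacency matrix of the resulting graph, and put $A=2I+F/(3m)$.

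This matrix is PSD by diagonal dominance. Its row sums are at most $10/3$, and the uniform vector on the core has variance $3$. Hence $\rho_1\le10/9$. All nonzero off-diagonal entries are equal, so an entry threshold keeps all edges or none.

A ball that meets the core does so within some distance $R'$ of a core vertex, and it contains the radius-$R'$ ball about that vertex. If $R'\le\ell/2-2$, its core part lies in the blow-up of a tree of maximum degree three. Its top eigenvalue is then at most

$$
2+\frac{2\sqrt2\,m+2\sqrt m}{3m}<2.95
$$

for large $m$. The same bound holds for balls that miss the core. Every other ball has $m^{\Omega(\ell)}$ vertices.

A ball capturing $0.99\,\mathcal Z^*$ must therefore have size $k^{\Omega(\log k)}$. On the same input, Theorem 2.1(b) gives sparsity $k^{O(1)}$.

## 3 SPCA via Slicing and Thresholding

Row sums can be large because a few features are weakly correlated with very many others. The quantity $\omega=\|\,|A|\,\|_2\le\|A\|_{1\to1}$ is less sensitive to this. To use it, we give the features weights and search only among features of comparable weight.

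Define

$$
\pi=(2\omega I-|A|)^{-1}\mathbf 1,\qquad \Delta=\frac{2\omega k}{\varepsilon a},\qquad w=\lceil1/\varepsilon\rceil.
$$

The Neumann series shows that every entry of $\pi$ is positive. Moreover, entrywise,

$$
|A|\pi\le2\omega\pi. \tag{3}
$$

For $\ell\in\mathbb Z$, define the bin $V_\ell=\{i:\Delta^\ell\le\pi_i<\Delta^{\ell+1}\}$ and the slice $W_\ell=V_\ell\cup\dots\cup V_{\ell+w-1}$. At most $nw$ slices are nonempty.

> **Algorithm 3:** `spca-slice`$(A,k,\varepsilon)$
>
> 1. Compute the nonempty slices. Set $g=\lceil\ln(4k)/\sqrt\varepsilon\rceil$ and $\mu=ka$.
> 2. On the principal submatrix of each slice, run steps 2 and 3 of Algorithm 2 at level $\mu$. If any search succeeds, return its vector.
> 3. Otherwise replace $\mu$ by $(1-\varepsilon/2)\mu$ and go to step 2.

**Theorem 3.1.** *Let $A$ be PSD and $0<\varepsilon\le1/8$. Algorithm 3 runs in time $\mathrm{poly}(n,1/\varepsilon)$ and returns a unit vector $z$ with*

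$$
z^\top Az\ge(1-4\varepsilon)\mathcal Z^*,\qquad
\|z\|_0\le(k/\varepsilon)^{O\left(\varepsilon^{-5/4}\sqrt{\log(2\omega/\mathcal Z^*)}\right)}.
$$

*If the algorithm instead returns $e_1$ as soon as $\mu<\varepsilon\omega$, then*

$$
z^\top Az\ge\mathcal Z^*-4\varepsilon\omega,\qquad
\|z\|_0\le(k/\varepsilon)^{O\left(\varepsilon^{-5/4}\sqrt{\log(1/\varepsilon)}\right)}.
$$

**Proof.** We first show that some slice contains a good $k$-sparse vector. Let $x$ attain (1), let $S$ be its support, and let $\ell(i)$ be the index of the bin containing $i$. By (3) and symmetry,

$$
|A_{ij}|\le2\omega/\Delta=\varepsilon a/k\qquad\text{whenever }|\ell(i)-\ell(j)|\ge2.
$$

Counting the slices that contain both $i$ and $j$ gives

$$
\begin{aligned}
\mathcal Z^*-\frac1w\sum_\ell x_{W_\ell}^\top Ax_{W_\ell}
&=\sum_{i,j}A_{ij}x_ix_j\min\Big\{1,\frac{|\ell(i)-\ell(j)|}{w}\Big\}\\
&\le\frac2w\sum_\ell\big|x_{V_\ell}^\top Ax_{V_{\ell+1}}\big|+\frac{\varepsilon a}{k}\|x\|_1^2\\
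&\le3\varepsilon\mathcal Z^*.
\end{aligned}
$$

The last step uses $\|A_S\|_2=\mathcal Z^*$, Cauchy–Schwarz, and $\|x\|_1^2\le k$. Since $\sum_\ell\|x_{W_\ell}\|_2^2=w$, some slice has $k$-sparse optimum at least $(1-3\varepsilon)\mathcal Z^*$.

Apply Lemma 2.2 to that slice, as in the proof of Theorem 2.1. The algorithm stops at a level

$$
\mu\ge(1-\varepsilon)(1-3\varepsilon)\mathcal Z^*\ge(1-4\varepsilon)\mathcal Z^*\ge\mathcal Z^*/2. \tag{4}
$$

This proves the first variance bound. It also shows that only $O(\varepsilon^{-1}\log k)$ levels are tried.

To bound the sparsity, take any slice $W$ and any $j\in W$. Weights within $W$ differ by a factor of at most $\Delta^w$, so (3) gives

$$
\|(A_W)^me_j\|_1\le\frac{(|A|^m\pi)_j}{\min_{i\in W}\pi_i}\le\Delta^w(2\omega)^m.
$$

Put $\sigma=\max\{1,2\omega/\mu\}$, so that $\|A_W/\mu\|_2\le\sigma$. Since $\mu\le ka$, we have $\Delta\le k^2\sigma/\varepsilon$. Lemma A.3 therefore applies with $p=1$, $K=\Delta^w$ and $\kappa=4/\varepsilon$. It gives

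$$
\|z\|_0\le(k/\varepsilon)^{O(\varepsilon^{-5/4}\sqrt{\log2\sigma})}.
$$

By (4), $\sigma\le4\omega/\mathcal Z^*$, which proves the first sparsity bound.

Now consider early stopping. If a search succeeds at a level $\mu\ge\varepsilon\omega$, then $\sigma\le2/\varepsilon$. The variance is at least $(1-4\varepsilon)\mathcal Z^*\ge\mathcal Z^*-4\varepsilon\omega$. If no such search succeeds, (4) implies $\mathcal Z^*<2\varepsilon\omega$, and $e_1$ satisfies both claims. ∎

**Interpretation of the square root.** Lowering the exponent $1/2$ of $\log 2\rho_1$ in Theorem 2.1(b) would improve the sparsity bound for *all* covariance matrices.

To see this, fix $\varepsilon$ and take $r=1$, $R=g$. In this case the proof of Lemma 2.2 uses only the inequalities $\|A_{\Gamma(j)}\|_2\le\mu$ and $\|A_{U_i\cap S}\|_2\le\mu$. So either some set $\Gamma(j)$, of size $O(k^2)$, already gives a good vector, or some $U_i$ contains a good $k$-sparse vector.

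The principal submatrix on $U_i$ has $\rho_1\le|U_i|\le k^{O(\log k)}$. An algorithm with sparsity $k^{O((\log2\rho_1)^\alpha)}$, run on each of these submatrices, would thus give sparsity $k^{O(\log^{2\alpha}k)}$ on arbitrary inputs. Our exponent $\alpha=1/2$ recovers exactly the known general bound.

## 4 Conclusion, limitations, and future work

Thresholding between two Chebyshev polynomials gives relative-error SPCA on every covariance matrix. For constant $\varepsilon$ and row sums at most $\mathrm{poly}(k)\,\mathcal Z^*$, it lowers the sparsity from $k^{O(\log k)}$ to $k^{O(\sqrt{\log k})}$.

We have not settled whether $\mathrm{poly}(k)$ loadings suffice for constant relative error on arbitrary inputs. For constant $\varepsilon$, our unrestricted bound is no better than that of [12]. Theorem 2.1(c) points to the remaining cases: matrices whose rows are barely square-summable, or whose spectral norm is superpolynomially larger than $\mathcal Z^*$.

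Our results are asymptotic, and we have run no experiments. The sparsity bounds are not polynomial in $1/\varepsilon$, unlike those of [6]. It would be interesting to improve this dependence and to extend the method to several components.

## References

1. S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. FOCS 2010.
2. B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.
3. J. Bergh, J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.
4. P. Bickel, E. Levina. Covariance regularization by thresholding. *Ann. Statist.*, 2008.
5. S. O. Chan, D. Papailiopoulos, A. Rubinstein. On the approximability of sparse PCA. COLT 2016.
6. A. Chowdhury, P. Drineas, D. P. Woodruff, S. Zhou. Approximation algorithms for sparse principal component analysis. arXiv:2006.12748.
7. A. d'Aspremont, L. El Ghaoui, M. Jordan, G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 2007.
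8. A. Del Pia, D. Zhou. A randomized algorithm for sparse PCA based on the basic SDP relaxation. arXiv:2507.09148.
9. Y. Deshpande, A. Montanari. Sparse PCA via covariance thresholding. *JMLR*, 2016.
10. N. Hajłasz, C. Musco, J. Weare, R. J. Webber. Dimension-independent eigenvalue approximation for sparse matrices. arXiv:2610.14620.
11. D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 1985.
12. G. Iakovidis, A. Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701.
13. S. Kumar, P. Sarkar, K. Tian, P. Zhang. Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.
14. S. Sachdeva, N. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 2014.
15. D. Spielman, S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. *SIAM J. Comput.*, 2013.
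16. S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
17. X.-T. Yuan, T. Zhang. Truncated power method for sparse eigenvalue problems. *JMLR*, 2013.

## Appendix A. SPCA via Chebyshev thresholding: Proofs

We use the notation of Section 2. The first lemma compares $P=T_r(B)$ with the same polynomial of a submatrix. It holds for every superset of $H(j)$, which lets us take unions of these sets.

**Lemma A.1.** *If $N\supseteq H(j)$, then*

$$
\|\Pi_NPe_j-T_r(B_N)e_j\|_2\le\eta/\sqrt k.
$$

**Proof.** Let $y_m=B^me_j$ and $y'_m=(B_N)^me_j$. Each $y'_m$ is supported on $N$, and $y_0=y'_0$. For $m\ge1$,

$$
y_m-y'_m=(I-\Pi_N)y_m+\Pi_NB(y_{m-1}-y'_{m-1}). \tag{5}
$$

For $m<r$, the first term has norm at most $\tau$ by (2). Induction gives $\|y_m-y'_m\|_2\le m\nu^{m-1}\tau$ for these $m$.

Applying $\Pi_N$ to (5) removes the first term. Hence

$$
\|\Pi_Ny_m-y'_m\|_2\le r\nu^r\tau\qquad(0\le m\le r).
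$$

The recurrence $T_{m+1}(u)=2uT_m(u)-T_{m-1}(u)$ shows that the absolute values of the coefficients of $T_r$ sum to at most $3^r$. The total error is therefore at most $r3^r\nu^r\tau\le(6\nu)^r\tau=\eta/\sqrt k$. ∎

**Proof of Lemma 2.2.** Let $x$ attain (1), let $S$ be its support, and put $\lambda=x^\top Bx\ge\cosh\theta$. Suppose the search fails. Then each $B_{N_i}$ has spectrum in $[0,1]$, so

$$
\|T_r(B_{N_i})\|_2\le1\qquad\text{for all }i. \tag{6}
$$

*Step 1: the polynomial amplifies the variance of $x$.* We claim that

$$
x^\top Px\ge T_r(\lambda)\ge\cosh r\theta. \tag{7}
$$

This is immediate for $r=1$. For $r\ge2$, the largest zero of $T_r'$ is $u_0=\cos(\pi/r)$, and $T_r(u_0)=-1$. The polynomial $T_r'$ has only real zeros and a positive leading coefficient, so it increases on $[u_0,\infty)$.

It follows that $f(u)=T_r(\max\{u,u_0\})$ is convex and satisfies $f\le T_r$ on $[0,\infty)$. Since $B$ is PSD, Jensen's inequality in an eigenbasis of $B$ gives

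$$
x^\top Px\ge x^\top f(B)x\ge f(\lambda)=T_r(\lambda).
$$

*Step 2: thresholding changes $P$ little on $S$.* Lemma A.1 and (6) give $\|\Pi_{N_j}Pe_j\|_2\le2$. The set $N_j$ contains $\mathrm{top}_d(Pe_j)$. Therefore

$$
|P_{lj}|\le2/\sqrt d\le\eta/k\qquad\text{whenever }l\notin\Gamma(j).
$$

Define a symmetric matrix $Q$, indexed by $S$, as follows. Put $Q_{lj}=P_{lj}$ if $l\in\Gamma(j)$ and $j\in\Gamma(l)$, and put $Q_{lj}=0$ otherwise. By the symmetry of $P$, each deleted entry has magnitude at most $\eta/k$. Viewing $P_S$ as a matrix indexed by $S$, we obtain

$$
\|Q-P_S\|_2\le\|Q-P_S\|_F\le\eta. \tag{8}
$$

*Step 3: $Q$ is small on every explored set.* Fix $i\in S$ and put $W=U_i\cap S$. For each $j\in W$ we have $H(j)\subseteq N_i$. Applying Lemma A.1 to these at most $k$ columns gives

$$
\|P_W-\Pi_WT_r(B_{N_i})\Pi_W\|_F\le\eta.
$$

Together with (6) and (8), this yields $\|Q_W\|_2\le1+2\eta$.

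Let $\bar Q=Q/(1+2\eta)$. For $m\le R$, the vector $\bar Q^me_i$ is supported on $W$, so it equals $(\bar Q_W)^me_i$. Hence

$$
\|T_R(\bar Q)e_i\|_2=\|T_R(\bar Q_W)e_i\|_2\le1.
$$

Summing the squares over $i\in S$ gives

$$
\|T_R(\bar Q)\|_2\le\|T_R(\bar Q)\|_F\le\sqrt k. \tag{9}
$$

*Step 4: contradiction.* Put $c=\cosh(r\theta/2)$. Then $c-1\ge\theta^2/8\ge\eta$ and $\cosh r\theta=2c^2-1$. Consequently,

$$
\cosh r\theta-\eta-(1+2\eta)c=(2c+1)(c-1-\eta)\ge0.
$$

By (7) and (8), $\bar Q$ has an eigenvalue at least $c$. Since $T_R$ increases on $[1,\infty)$,

$$
\|T_R(\bar Q)\|_2\ge T_R(c)=\cosh\frac{rR\theta}{2}=\cosh\frac{\ln4k}{2}>\sqrt k.
$$

This contradicts (9). ∎

We next bound the sizes of the candidate sets.

**Lemma A.2.** *Let $p\in[1,2)$, $\gamma=1/p-1/2$ and $K,\sigma\ge1$. Suppose that $\|B\|_2\le\sigma$, and that $\|B^me_j\|_p\le K\sigma^m$ for all $j$ and $1\le m<r$. Then*

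$$
h\le1+\big(K(6\sigma^2)^r\sqrt k/\eta\big)^{1/\gamma}.
$$

**Proof.** We use Stechkin's inequality $\mathrm{tail}_h(y)\le h^{-\gamma}\|y\|_p$ [16]. It holds because every entry outside $\mathrm{top}_h(y)$ has magnitude at most $h^{-1/p}\|y\|_p$, so

$$
\mathrm{tail}_h(y)^2\le\big(h^{-1/p}\|y\|_p\big)^{2-p}\|y\|_p^p.
$$

Thus (2) holds once $h^\gamma\ge K\sigma^r/\tau$. Now substitute the value of $\tau$ and use $\nu\le\sigma$. ∎

Put $L=\ln(k/\varepsilon)$. Every pair considered by Algorithm 2 satisfies $g\le rR\le2g$, and hence $\sqrt\varepsilon/4\le\theta\le\sqrt\varepsilon$. It follows that $\eta\ge\varepsilon/128$ and $\ln(d+1)=O(L)$.

For $r=1$ we therefore have, with no assumption on $B$,

$$
\ln s(\mu,1,g)=O(gL). \tag{10}
$$

Under the assumptions of Lemma A.2, we have

$$
\ln s(\mu,r,\lceil g/r\rceil)
=O\Big(\frac{gL}{r}+\frac{r\ln2\sigma+\ln K+L}{\gamma}\Big). \tag{11}
$$

**Lemma A.3.** *Suppose the assumptions of Lemma A.2 hold for all $m\ge1$, and $\ln K\le\kappa(L+\ln2\sigma)$ for some $\kappa\ge1$. Then the pair chosen in step 2 of Algorithm 2 satisfies*

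$$
\ln s=O\big(\kappa\gamma^{-1}\varepsilon^{-1/4}L\sqrt{\ln2\sigma}\big).
$$

**Proof.** Put $b=\ln2\sigma$ and $E=\sqrt{gLb}$. Since $L/2\le g=O(L/\sqrt\varepsilon)$, we have $L=O(E)$ and $E=O(\varepsilon^{-1/4}L\sqrt b)$.

If $gL\le b$, take $r=1$. Then (10) gives $\ln s=O(E)$.

Otherwise $b\le E$, and we take $r=\min\{g,\lceil\sqrt{gL/b}\rceil\}$. Then

$$
gL/r\le\max\{L,E\},\qquad rb\le2E,\qquad \ln K=O(\kappa E).
$$

So (11) gives $\ln s=O(\kappa E/\gamma)$. In either case, the minimizing pair does at least as well. ∎

**Proof of Theorem 2.1.** We have $1/\cosh\theta\ge1-\theta^2/2\ge1-\varepsilon/2$. By Lemma 2.2, the search succeeds at every level $\mu\le(1-\varepsilon/2)\mathcal Z^*$. The levels start at $ka\ge\mathcal Z^*$, so the algorithm stops at a level

$$
\mu\ge(1-\varepsilon/2)^2\mathcal Z^*\ge(1-\varepsilon)\mathcal Z^*.
$$

The returned vector has variance above this level. There are $O(\varepsilon^{-1}\log k)$ levels, and each requires polynomially many matrix products, sorts and eigenproblems of order at most $n$.

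Part (a) follows from (10).

For part (b), the final level satisfies $\mu\ge\mathcal Z^*/2$. Hence $\|B\|_2\le\|B\|_{p\to p}\le2\rho_p$. Apply Lemma A.3 with $\sigma=2\rho_p$ and $K=\kappa=1$, noting that $1/\gamma\le4/(2-p)$.

For part (c), put $\sigma=2k^C$ and $c=2/q-1\in(0,1)$. At the final level, $B$ has norm at most $\sigma$ both from $\ell_1$ to $\ell_q$ and from $\ell_2$ to $\ell_2$. Both bounds also hold over the complex numbers. The Riesz–Thorin theorem [3] then gives $\|B\|_{p\to\tilde p}\le\sigma$ whenever $p\in[1,2]$ and

$$
\frac1{\tilde p}-\frac12=c\Big(\frac1p-\frac12\Big).
$$

Define $p_m$ by $1/p_m-1/2=c^m/2$, so that $p_0=1$. Induction gives $\|B^me_j\|_{p_m}\le\sigma^m$. Since $p_m$ increases with $m$, Lemma A.2 applies with $p=p_r$, $\gamma=c^r/2$ and $K=1$.

For large $k$, choose

$$
r=\Big\lfloor\frac{\ln\ln k}{2\ln(1/c)}\Big\rfloor .
$$

Then $1\le r\le g$ and $c^{-r}\le\sqrt{\ln k}$. Equation (11) becomes

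$$
\ln s=O\Big(\frac{\log^2k}{\log\log k}+\log^{3/2}k\,\log\log k\Big)=O\Big(\frac{\log^2k}{\log\log k}\Big).
$$

This proves (c). ∎

**Proof of Theorem 2.3.** Run Algorithm 1 with $r=R=t$ at the levels $ka,\ ka/2,\ ka/4,\dots$, and stop at the first success. Here $\theta=\ln(4k)/t^2\ge1$, so $\eta\ge1/8$ and $d=O(k^2)$.

By Lemma 2.2, the final level satisfies

$$
\mu\ge\frac{\mathcal Z^*}{2\cosh\theta}\ge\tfrac12(4k)^{-1/t^2}\mathcal Z^*.
$$

Apply Lemma A.2 with $p=K=1$ and $\sigma=2\rho_1(4k)^{1/t^2}$. It gives

$$
h\le1+64k(6\sigma^2)^{2t}\le(2\rho_1)^{O(t)}k^{O(1)}.
$$

Therefore $\|z\|_0\le(d+1)^t(1+th)\le(2k\rho_1)^{O(t)}$. ∎
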